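\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumptions}{Model Assumptions}
\newtheorem{example}{Example}[section]

\title{A Short Consistency Proof\\ for Anchored Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovery of a causal graph among latent Gaussian variables that are seen only through noisy measurements. Saeed, Belyaeva, Wang and Uhler gave a method-of-moments algorithm for this task, and deduced its consistency from the limiting distributions of its test statistics. We give a half-page proof, for the same models and statistics, in which no limiting distribution appears. Each statistic is a positive multiple of an estimated partial correlation, and one application of Chebyshev's inequality controls all the tests together. The argument also shows that the dropout stabilizing transform, which was used as a heuristic outside a special case, gives a consistent algorithm in general.
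\end{abstract}

\section{Introduction}

Directed acyclic graphs (DAGs) are a standard language for causal relationships, and much work has gone into learning them from data~\cite{spirtes}. Often the variables of interest cannot be recorded exactly. In single-cell RNA sequencing, for instance, an expressed gene may be reported as zero, an effect known as \emph{dropout}. Such errors change the conditional independence (CI) relations from which the graph is inferred~\cite{dai}.

Saeed et al.~\cite{saeed} addressed this with the \emph{anchored causal model}, in which each latent variable has one corrupted observation. Their algorithm estimates the latent partial correlations from observed moments and tests which of them vanish. Their main result~\cite[Theorem~2]{saeed} is that it consistently recovers the Markov equivalence class of the latent DAG. The proof, the only one known to us, passes through four lemmas, a theorem and two corollaries. It starts from the multivariate central limit theorem, carries asymptotic covariance matrices through an induction on the conditioning set, and then establishes asymptotic normality for each of two test statistics.

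In this paper, we show that all of this distribution theory can be omitted. A statistic grows like $\sqrt n$ when its CI relation fails. When the relation holds, the statistic is at most a constant times $\sqrt n$ times the error in the sample moments. Any slowly growing cutoff separates the two cases.

This paper contributes the following:
\begin{itemize}
\item We prove the consistency theorem of~\cite{saeed} from the law of large numbers and Chebyshev's inequality, treating both statistics at once. The proof (Appendix~\ref{app:theorem}) uses no central limit theorem, delta method or induction, and no result of~\cite{saeed}.
\item We settle two points left implicit in~\cite{saeed}: why the variance by which the statistics are scaled is nonzero, and how the significance level must depend on the sample size.
\item We deduce that the dropout stabilizing transform is consistent for arbitrary means and conditioning sets.
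\end{itemize}

\section{Preliminaries and Related Work}
\label{sec:prelim}

Fix a DAG $\G$ on $[p]=\{1,\dots,p\}$ with weighted adjacency matrix $B$. The latent vector follows the linear Gaussian structural equation model
\begin{equation}
\label{eq:sem}
Z=B^TZ+\epsilon,
\end{equation}
where $\epsilon$ has independent Gaussian coordinates with arbitrary means and positive variances. Thus $Z\sim\N_p(\mu,\Sigma)$ with $\Sigma$ positive definite.

We index CI relations by the finitely many triples $h=(i,j,K)$ with $i<j$ and $K\subseteq[p]\setminus\{i,j\}$. Let $\Theta$ be the inverse of the principal submatrix of $\Sigma$ on $\{i,j\}\cup K$. The \emph{partial correlation}
\begin{equation}
\label{eq:pcorr}
\rho_h=-\frac{\Theta_{ij}}{\sqrt{\Theta_{ii}\Theta_{jj}}}\in(-1,1)
\end{equation}
is zero exactly when $Z_i\indep Z_j\mid Z_K$~\cite[Chapter~5]{lauritzen}. The distribution is \emph{faithful} to $\G$ if its CI relations are precisely the d-separations of $\G$. These determine $\G$ up to Markov equivalence, and the equivalence class is encoded by a partially directed graph $\C$, the \emph{CPDAG}. As in~\cite{saeed}, we use a discovery algorithm that is \emph{consistent in the oracle setting}: given the true d-separations, it returns $\C$. The PC algorithm is an example~\cite{spirtes,meek}.

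The tools of our proof are classical. Consistent model selection by tests with slowly growing critical values goes back at least to Bauer, P\"otscher and Hackl~\cite{bauer}. Kalisch and B\"uhlmann~\cite{kalisch} analyzed the PC algorithm with vanishing levels, using the distribution of Gaussian sample partial correlations. Robinson and Lall~\cite{robinson} point out that such arguments need only an upper bound on the type~I error.

Two works are closest to ours. Harris and Drton~\cite{harris} replaced distribution theory by deterministic propagation of errors to the partial correlations, and we borrow this viewpoint. Their argument uses matrix perturbation lemmas and exponential tail bounds for rank correlations, whereas here only second moments are assumed. Biswas and Mukherjee~\cite[Theorem~3.1]{biswas} allow any consistent estimator of dependence, but threshold it at half the smallest nonzero population value. That threshold depends on the unknown distribution, and it does not cover the tests at a prescribed level that are used in~\cite{saeed}.

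\section{Anchored Causal Inference}
\label{sec:main}

We recall the model and the algorithm of~\cite{saeed}, and then state the consistency theorem.

\begin{assumptions}[Anchored Causal Model]\leavevmode
\begin{enumerate}
\item[(A1)] The vector $Z$ follows~\eqref{eq:sem} and is faithful to $\G$.
\item[(A2)] Given $Z_i$, the observation $X_i$ is independent of all other coordinates of $X$ and $Z$. There are finite vectors $\eta_i$ of monomials in $X_i$ and $\eta_{ij}$ of monomials in $X_i,X_j$, with finite second moments, and known continuously differentiable functions $g_i,g_{ij}$, such that
\[
\EX[Z_i]=g_i(\EX[\eta_i]),\qquad \EX[Z_iZ_j]=g_{ij}(\EX[\eta_{ij}])\qquad(1\le i\le j\le p).
\]
\end{enumerate}
\end{assumptions}

\begin{example}[Dropout]
\label{ex:dropout}
Let $X_i=D_iZ_i$, where the $D_i$ are Bernoulli variables with known means $q_i\in(0,1]$, independent of each other and of $Z$. Then (A2) holds, since $X$ has moments of all orders and
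\[
\EX[Z_i]=\frac{\EX[X_i]}{q_i},\qquad \EX[Z_i^2]=\frac{\EX[X_i^2]}{q_i},\qquad \EX[Z_iZ_j]=\frac{\EX[X_iX_j]}{q_iq_j}\quad(i\ne j).
\]
\end{example}

Stack all the monomials into one vector $\eta$, with mean $m$ and covariance matrix $V$. Write $\hat m$ and $\hat V$ for their empirical versions from $n$ i.i.d.\ samples of $X$. For a vector $y$ with blocks $y_i,y_{ij}$, let $\Sigma(y)$ be the symmetric matrix with entries $g_{ij}(y_{ij})-g_i(y_i)g_j(y_j)$, so that $\Sigma(m)=\Sigma$. The set $U$ on which $\Sigma(y)$ is positive definite is an open neighborhood of $m$. Applying~\eqref{eq:pcorr} to $\Sigma(y)$ defines a function
\[
r_h:U\to(-1,1),\qquad r_h(m)=\rho_h.
\]
It is continuously differentiable, because the $g$'s are and~\eqref{eq:pcorr} is smooth on positive definite matrices. Put
\begin{equation}
\label{eq:tau}
\hat\rho_h=r_h(\hat m),\qquad
\tau_h=\nabla r_h(m)^TV\,\nabla r_h(m),\qquad
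\hat\tau_h=\nabla r_h(\hat m)^T\hat V\,\nabla r_h(\hat m).
\end{equation}
These are the quantities $\hat\rho_{ij\cdot K}$, $\tau_{ij\cdot K}(\nu)$ and $\tau_{ij\cdot K}(\hat\nu)$ of~\cite{saeed}. There, $r_h$ is evaluated by the usual recursion on $K$, and $\nabla r_h$ by the chain rule along that recursion.

Each CI relation is tested with one of two statistics:
\begin{align}
T_h&=\sqrt n\,z_h(\hat\rho_h), &&\text{where } z_h(0)=0 \text{ and } z_h'>0 \text{ on } (-1,1),\tag{S}\label{eq:S}\\
T_h&=\sqrt n\,\hat\rho_h/\sqrt{\hat\tau_h}, &&\text{where } \tau_h>0.\tag{N}\label{eq:N}
\end{align}
The \emph{normalizing} statistic~\eqref{eq:N} is that of~\cite[Corollary~2]{saeed}. The \emph{stabilizing} statistic of~\cite[Corollary~1]{saeed} is the case $z_h'=\tilde\tau_h^{-1/2}$ of~\eqref{eq:S}, used when $\tau_h=\tilde\tau_h(\rho_h)$ for some function $\tilde\tau_h$. We allow any $z_h$ as in~\eqref{eq:S}. Algorithm~\ref{alg} summarizes the procedure. On samples for which a statistic is undefined, its output may be arbitrary.

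\begin{algorithm}[ht]
\caption{Anchored Causal Inference~\cite{saeed}}
\label{alg}
\textbf{Input:} $n$ i.i.d.\ samples of $X$ and a level $\alpha_n\in(0,1)$, with cutoff $t_n=\Phi^{-1}(1-\alpha_n/2)$, where $\Phi$ is the standard normal distribution function.\\
\textbf{Output:} An estimate $\hat\C_n$ of the CPDAG $\C$.\\
1. Compute $\hat m$ and the partial correlations $\hat\rho_h$ of $\Sigma(\hat m)$.\\
2. Form $T_h$ by~\eqref{eq:S} or~\eqref{eq:N}, and accept $Z_i\indep Z_j\mid Z_K$ exactly when $|T_h|\le t_n$.\\
3. Pass these decisions to a discovery algorithm that is consistent in the oracle setting.
\end{algorithm}

Both statistics of~\cite{saeed} presuppose $\tau_h>0$, which is taken for granted there. Some such condition is needed: if the $g$'s could be tailored to the true distribution, they could be constants, and then $\hat\tau_h=0$. The following lemma shows that the condition is automatic when ``known'' has its usual meaning in (A2). A reader who takes $\tau_h>0$ as part of the definition of the statistic can skip it.

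\begin{lemma}
\label{lem:positive}
Suppose that, for the given conditional law of $X$ given $Z$, assumption (A2) holds with the same monomials and functions for every latent distribution satisfying (A1), on any DAG. Then $\tau_h>0$ for all $h$.
\end{lemma}

The proof is a version of the Cram\'er--Rao argument and appears in Appendix~\ref{app:lemma}. We now come to the consistency theorem, stated with the role of the level made explicit.

\begin{theorem}
\label{thm:main}
Under (A1) and (A2), there is a constant $c<\infty$ such that, for every sequence of cutoffs $t_n=o(\sqrt n)$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}
\label{eq:bound}
\Prob(\hat\C_n\ne\C)\le \frac{c}{t_n^2}+o(1)\qquad\text{as } n\to\infty.
\end{equation}
In particular, the algorithm is consistent if $t_n\to\infty$. If moreover $t_n/\sqrt{\log\log n}\to\infty$, then almost surely $\hat\C_n=\C$ for all large $n$.
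\end{theorem}

Constant cutoffs are allowed in~\eqref{eq:bound}. So for every $\varepsilon>0$, a small enough fixed level makes the limiting error probability less than $\varepsilon$, which is the form of consistency established in~\cite[Appendix~E]{saeed}. The single choice $\alpha_n=1/n$, for which $t_n\sim\sqrt{2\log n}$, gives almost sure consistency in every model.

The proof is given in Appendix~\ref{app:theorem}. The point is that both statistics equal $\sqrt n\,\hat\rho_h$ times a factor with a positive limit, and the value of that limit is irrelevant. If $\rho_h\neq0$, then $|T_h|$ outgrows the cutoff. If $\rho_h=0$, then $|T_h|$ is at most a multiple of $\sqrt n\,\|\hat m-m\|$, whose mean square does not depend on $n$.

\section{Implementation}

We now turn to the choices that arise in running the algorithm. Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

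When $\Sigma(\hat m)$ is not positive semidefinite, the implementation in~\cite{saeed} shrinks it towards the sample covariance matrix of $X$. Theorem~\ref{thm:main} covers this variant, since it allows any output when $\hat m\notin U$.

The value of $\tau_h$ matters only if the level is to be read as a type~I error rate. Part~(a) below recovers this calibration, which is due to~\cite{saeed}, and part~(b) shows that our conditions on the cutoffs cannot be relaxed. The proof is in Appendix~\ref{app:prop}.

\begin{proposition}
\label{prop:level}
Assume (A1) and (A2), and use the statistics of~\cite{saeed}, that is, \eqref{eq:N}, or \eqref{eq:S} with $z_h'(\rho_h)=\tau_h^{-1/2}$.
\begin{enumerate}
\item[(a)] We have $\sqrt n(\hat\rho_h-\rho_h)\xrightarrow{D}\N(0,\tau_h)$, and $T_h\xrightarrow{D}\N(0,1)$ if $\rho_h=0$. At a fixed level $\alpha$,
\[
\limsup_{n\to\infty}\Prob(\hat\C_n\ne\C)\le\binom p2 2^{p-2}\alpha.
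\]
\item[(b)] A sequence of cutoffs gives $\Prob(\hat\C_n\ne\C)\to0$ in every model if and only if $t_n\to\infty$ and $t_n=o(\sqrt n)$. Equivalently, $\alpha_n\to0$ and $\log(1/\alpha_n)=o(n)$.
\end{enumerate}
\end{proposition}

\subsection{Application: The Dropout Model}

For Example~\ref{ex:dropout}, Saeed et al.~\cite[Appendix~F.1]{saeed} define the \emph{dropout stabilizing transform} $z_{ij}(\rho)=\int_0^\rho\tilde\tau_{ij}(x)^{-1/2}\,dx$, where
\begin{equation}
\label{eq:dropout}
\tilde\tau_{ij}(x)=\frac{1+2x^2}{q_iq_j}-\frac{9x^2}{4}\Big(\frac1{q_i}+\frac1{q_j}\Big)+\frac{x^2}{2}+x^4.
\end{equation}
They derive it for $\mu=0$ and $K=\emptyset$. Otherwise it need not stabilize the variance, and they use it as a heuristic, with good results in simulations. Our proof does not require a stabilized variance, so it applies to this use as well (Appendix~\ref{app:cor}).

\begin{corollary}
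\label{cor:dropout}
Assume (A1) and the dropout model of Example~\ref{ex:dropout}, with any mean $\mu$. The conclusions of Theorem~\ref{thm:main} hold when $T_h=\sqrt n\,z_{ij}(\hat\rho_h)$ is used for every $h=(i,j,K)$. They also hold for Fisher's statistic $\sqrt n\,\operatorname{artanh}(\hat\rho_h)$ and for $\sqrt n\,\hat\rho_h$.
\end{corollary}

\section{Discussion}

We have shown that the consistency of anchored causal inference rests on two facts: the latent partial correlations are differentiable functions of observable moments, and those moments are estimated with mean squared error of order $1/n$. The asymptotic variances serve only to calibrate the tests, and a miscalibrated statistic recovers the same graph in the limit. Like the theorem of~\cite{saeed}, our result concerns a fixed distribution and known functions $g_i,g_{ij}$. Guarantees that are uniform over distributions require more than faithfulness~\cite{robins}.

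\appendix

\section{Proof of Lemma~\ref{lem:positive}}
\label{app:lemma}

\begin{proof}
Fix $h=(i,j,K)$ and put $W=Z_iZ_j$. For small $|\theta|$, reweight the law of $(Z,X)$ by $e^{\theta W}/\EX[e^{\theta W}]$, and write $\EX_\theta$ for the new expectation. The conditional law of $X$ given $Z$ is unchanged, and $Z$ remains a nondegenerate Gaussian vector. The identities in (A2) therefore still hold. Indeed, each involves at most two coordinates, and every nondegenerate bivariate Gaussian law is a marginal of a law satisfying (A1) on a DAG with at most one edge.

In~\eqref{eq:pcorr}, the reweighting replaces $\Theta_{ij}$ by $\Theta_{ij}-\theta$ and leaves the diagonal unchanged. Hence
\[
r_h(\EX_\theta[\eta])=\rho_h+\theta/\sqrt{\Theta_{ii}\Theta_{jj}}.
\]
By Cauchy--Schwarz, $\|\eta\|\,|W|\,e^{\delta|W|}$ is integrable for small $\delta>0$. By dominated convergence, $\EX_\theta[\eta]$ thus has derivative $\Cov(\eta,W)$ at $\theta=0$. Differentiating the display gives
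\[
\Cov\big(\nabla r_h(m)^T\eta,\,W\big)=1/\sqrt{\Theta_{ii}\Theta_{jj}}\ne0.
\]
So $\nabla r_h(m)^T\eta$ is not almost surely constant, and its variance $\tau_h$ is positive.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

\begin{proof}
By the strong law of large numbers, $\hat m\to m$ and $\hat V\to V$ almost surely. Fix an outcome where this happens, and a triple $h$. Then $\hat m\in U$ for large $n$, and since $r_h$ is continuously differentiable, $\hat\rho_h\to\rho_h$ and $\hat\tau_h\to\tau_h$. For large $n$, either statistic is therefore defined and has the form
\begin{equation}
\label{eq:form}
T_h=\sqrt n\,\hat w_h\,\hat\rho_h,\qquad \hat w_h\to w_h\in(0,\infty),
\end{equation}
with $w_h$ nonrandom. For~\eqref{eq:N}, take $\hat w_h=\hat\tau_h^{-1/2}$. For~\eqref{eq:S}, take the value at $\hat\rho_h$ of the function $z_h(x)/x$, extended by $z_h'(0)$ at $0$. This function is continuous and positive because $z_h(0)=0$ and $z_h'>0$.

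If $\rho_h\ne0$, then $|T_h|/\sqrt n\to w_h|\rho_h|>0$ while $t_n/\sqrt n\to0$. So for large $n$,
\begin{equation}
\label{eq:alt}
|T_h|>t_n.
\end{equation}
If $\rho_h=0$, differentiability gives $|\hat\rho_h|=|r_h(\hat m)-r_h(m)|\le(\|\nabla r_h(m)\|+1)\|\hat m-m\|$ for large $n$, where $\|\cdot\|$ is the Euclidean norm. So with $M=\max_h 2w_h(\|\nabla r_h(m)\|+1)$, for large $n$,
\begin{equation}
\label{eq:null}
|T_h|\le M\sqrt n\,\|\hat m-m\|.
\end{equation}

Let $A_n$ be the event that all statistics are defined, \eqref{eq:alt} holds whenever $\rho_h\ne0$, and \eqref{eq:null} holds whenever $\rho_h=0$. There are finitely many triples, so almost surely $A_n$ occurs for all large $n$. In particular, $\Prob(A_n^c)\to0$. If $A_n$ occurs and
\begin{equation}
\label{eq:good}
M\sqrt n\,\|\hat m-m\|\le t_n,
\end{equation}
then every test is correct. By faithfulness, the last step of Algorithm~\ref{alg} then receives the d-separations of $\G$ and returns $\C$. Since $n\,\EX\|\hat m-m\|^2=\tr V$, Chebyshev's inequality yields
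\[
\Prob(\hat\C_n\ne\C)\le\frac{M^2\tr V}{t_n^2}+\Prob(A_n^c),
\]
which is~\eqref{eq:bound}.

For the almost sure statement, use the law of the iterated logarithm~\cite{hartman}: partial sums of i.i.d.\ centered variables with finite variance are $O(\sqrt{n\log\log n})$ almost surely. Applied to the coordinates of $\eta-m$, it shows that if $t_n/\sqrt{\log\log n}\to\infty$, then almost surely~\eqref{eq:good} also holds for all large $n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:level}}
\label{app:prop}

\begin{proof}
(a) We linearize $r_h$ once, as is standard for Gaussian sample partial correlations~\cite[Section~3.2]{drton}. Since $\sqrt n\,\|\hat m-m\|$ is bounded in probability,
\[
\sqrt n(\hat\rho_h-\rho_h)=\sqrt n\,\nabla r_h(m)^T(\hat m-m)+o_{\Prob}(1).
\]
By the univariate central limit theorem, this converges in distribution to $\N(0,\tau_h)$. If $\rho_h=0$, then $w_h=\tau_h^{-1/2}$ in~\eqref{eq:form} for both statistics, so $T_h\xrightarrow{D}\N(0,1)$ by Slutsky's lemma. At a fixed level, each such test errs with probability tending to $\alpha$, and by~\eqref{eq:alt} every other test errs with probability tending to $0$. Summing over the $\binom p2 2^{p-2}$ triples gives the bound.

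(b) Sufficiency is Theorem~\ref{thm:main}. For necessity, take $p=2$ and $X=Z$. There is one test, and the output has an edge exactly when that test rejects. Here $\tau=(1-\rho^2)^2$, the classical asymptotic variance of a Gaussian sample correlation~\cite[Proposition~4]{drton}. Hence $T/\sqrt n$ converges almost surely to $\operatorname{artanh}\rho$ under~\eqref{eq:S}, and to $\rho/(1-\rho^2)$ under~\eqref{eq:N}.

Suppose $t_n\le t<\infty$ along a subsequence, and take $\rho=0$. By (a), along that subsequence a false edge is reported with probability at least $2\Phi(-t)-o(1)$. Suppose instead that $t_n\ge\delta\sqrt n$ along a subsequence, with $\delta>0$. Take $\rho>0$ so small that the limit of $T/\sqrt n$ is less than $\delta$. Along that subsequence, the true edge is missed with probability tending to $1$.

The reformulation in terms of $\alpha_n$ follows from $\Phi^{-1}(1-\alpha/2)\sim\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$.
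\end{proof}

\section{Proof of Corollary~\ref{cor:dropout}}
\label{app:cor}

\begin{proof}
Put $a=1/q_i-1\ge0$ and $b=1/q_j-1\ge0$. Expanding~\eqref{eq:dropout} gives
\[
\tilde\tau_{ij}(x)=(1-x^2)^2+(a+b)\Big(1-\frac{x^2}{4}\Big)+ab\,(1+2x^2),
\]
which is positive on $(-1,1)$. Thus $z_{ij}(0)=0$ and $z_{ij}'>0$ on $(-1,1)$, and the same is true of $\operatorname{artanh}$ and of the identity. All three statistics have the form~\eqref{eq:S}, so Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
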